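# Offline Policy Optimization with an Unknown Behavior Policy: Clone Once or Clone for Every Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling allows offline policy optimization without a Markov assumption, but it needs the behavior policy, which usually has to be estimated. We show that the cost of this step depends on whether it is kept separate from the policy search. Suppose that returns lie in $[0,1]$, there is no hidden confounding, the behavior policy belongs to a known class $\mathcal B$, and we compete with policies whose trajectory weights are at most $C\ge4$. For finite $\mathcal B$ and a finite class $\Pi$ of deterministic policies, the minimax regret from $n$ trajectories is of order $\sqrt{C\log|\Pi|/n}+C\log|\mathcal B|/n$, capped at one, at every horizon. However, any learner that selects from $\Pi$ using separate subroutines for $\Pi$ and $\mathcal B$ pays the square root of the second term in the worst case, unless the subroutines exchange $\Omega(|\Pi|)$ bits. This holds even with unlimited computation, interaction and use of the rewards. Among such learners, plugging in the maximum likelihood estimate is already optimal. Our upper bound instead clones the behavior policy twice for each candidate. It applies to any behavior class: if online weighted behavior cloning has regret $R$, then not knowing the behavior policy costs $O(CR/n)$, times a logarithm for stochastic target policies.

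## 1 Introduction

In fields such as healthcare, the recorded features are seldom Markov, and nobody wrote down the probabilities with which past decisions were made. Importance sampling (IS) copes with the first difficulty. The usual response to the second is to clone the behavior policy from the log and hand the fitted probabilities to a policy optimizer.

Liu, Flet-Berliac and Brunskill (2022) examined this pipeline. They found that the optimizer can inflate its objective by moving weight away from unfavorable contexts. Constraints based on nearest-neighbor, feed-forward and recurrent behavior models helped less than their own restriction to *eligible actions*. They asked whether another way of learning the behavior policy would do better.

There is reason to hope so. Plugging in an estimate with error $\epsilon$ costs order $\epsilon$. In several single-step evaluation problems, more careful estimators pay only $\epsilon^2$ for the statistical error of a fitted model (Wang and Shah, 2020; Gu et al., 2026).

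We show that this quadratic gain is available for policy optimization in arbitrary non-Markov environments. We also show that, in the worst case, no separate behavior-learning routine can deliver it. Call a learner *modular* if one component knows the policy class, another knows the behavior class, and both see the whole log. Take $N$ deterministic candidates, $B$ possible behavior policies including the true one, and comparators with weights at most $C$. We obtain the following worst-case regrets, tight up to absolute constants and capped at one.

| Learner | Regret |
|---|---|
| Knows the behavior policy | $\sqrt{C\log N/n}$ |
| Modular, with a budget between about $n\log(Cn)$ and $c_0N$ bits | $\sqrt{C\log N/n}+\sqrt{C\log B/n}$ |
| Unrestricted | $\sqrt{C\log N/n}+C\log B/n$ |

Thus there are two useful ways to learn a behavior policy. One can clone it once, and then maximum likelihood is minimax optimal. Or one can clone it again for every candidate and gain quadratically. The gain is cheap when choosing among a short list of policies. When searching a large class by modular means, it requires work exponential in $\log N$.

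Our algorithm is a reduction to online behavior cloning. It therefore also handles infinite behavior classes and stochastic target policies. It uses no model of the rewards or transitions.

## 2 Offline Policy Optimization

We consider a contextual decision process with horizon $H$ and a finite action set $\mathcal A$. A trajectory is $\tau=(x_1,a_1,\dots,x_H,a_H,r)$, with return $r\in[0,1]$. Each context, and the return, may depend arbitrarily on the past.

Write $o_h=(x_1,a_1,\dots,x_h)$. A policy $\pi$ has action probabilities $\pi(a|o_h)$; memoryless policies are a special case. Let
$$\pi(\tau_h)=\prod_{k\le h}\pi(a_k|o_k),\qquad \pi(\tau)=\pi(\tau_H).$$
We write $P^\pi$ and $\mathbb E^\pi$ for the law of a trajectory, and $v^\pi=\mathbb E^\pi r$. The law $P^\pi$ has density $\pi(\tau)$ with respect to a measure that depends only on the environment. Integrals below use this measure, and
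$$D(\nu,\mu)=\int\big(\sqrt{\nu(\tau)}-\sqrt{\mu(\tau)}\big)^2 .$$
A mixture of policies, drawn once per episode, is again a policy.

**Assumption 1 (No confounding).** The log consists of $n$ independent draws from $P^\mu$, for a behavior policy $\mu$.

**Assumption 2 (Behavior class).** The policy $\mu$ belongs to a known class $\mathcal B$.

Some assumption of the second kind is needed when the environment is arbitrary (Robins and Ritov, 1997). We do not require overlap for all policies. For $C\ge1$, let
$$u_C(\pi)=P^\pi\Big(\max_h \pi(\tau_h)/\mu(\tau_h)>C\Big),$$
and call $\pi$ *$C$-covered* if $u_C(\pi)=0$. The required $C$ can be exponential in $H$, even when $\mu$ is known. A learner outputs $\hat\pi\in\Pi$. Its *regret* is the largest value of $v^\pi-v^{\hat\pi}$ over $C$-covered $\pi\in\Pi$, or zero if there are none.

**Definition 1 (Modular learner).** A $b$-bit modular learner has two parties. The *optimizer* is given $\Pi$ and the *modeler* is given $\mathcal B$, each as a list. Both see the entire log, the problem parameters and shared random bits, and both have unlimited computation. They exchange at most $b$ bits on every input, in any number of rounds. The optimizer then outputs a member of $\Pi$.

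This covers any algorithm that reaches the two classes through separate subroutines, with $b$ the total length of the queries and answers. Examples are fitting a behavior model and then maximizing an IS objective over $\Pi$, refitting the model for each iterate of the search, and alternating gradient steps that pass per-trajectory values between two networks.

**Definition 2 (Cloner).** In round $i$, a cloner outputs a policy $\nu_i$ and then receives a trajectory $\tau_i$ with a weight $w_i\in[1/4,3/4]$. It has regret $R\ge0$ for $\mathcal B$ if, for all input sequences and all $m\in\mathcal B$,
$$\prod_{i=1}^n m(\tau_i)^{w_i}\le e^R\prod_{i=1}^n\nu_i(\tau_i)^{w_i}. \tag{1}$$

This is ordinary regret for weighted log loss.

## 3 Related Work

With a known behavior policy, truncated or smoothed IS competes with covered policies (e.g., Gabbianelli et al., 2024). With an estimated one, Kitagawa and Tetenov (2018) pay the estimation error itself. Athey and Wager (2021) pay its product with the error of an outcome model. Estimated behavior policies can also reduce variance in regular models (Hirano et al., 2003; Hanna et al., 2021).

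The closest results concern single-step evaluation, where second-order dependence on a fitted model is known. Higher-order influence functions achieve it under smoothness (Robins et al., 2008). Wang and Shah (2020) achieve it for sparse logistic propensities with arbitrary outcomes. Gu et al. (2026) achieve it for black-box outcome classes, with a matching lower bound in the partial linear model. Our upper bound brings this effect to general behavior classes, long horizons and partial coverage. We know of no earlier result separating modular from unrestricted policy optimization.

Several of our ingredients are established:

- The score has the form of the sequential doubly robust estimator (Jiang and Li, 2016; Thomas and Brunskill, 2016).
- We choose its control variates in the manner of defensive forecasting (Vovk et al., 2005) and the Burkholder method (Foster et al., 2018).
- Lemma 2 combines reward-weighted likelihood (Dayan and Hinton, 1997) with the Hellinger analysis of log loss (Zhang, 2006; Foster et al., 2024).
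- The statistical lower bound is a mixture argument in the style of Robins et al. (2009).
- The modular lower bound reduces from set disjointness. Hazan and Koren (2016) prove oracle barriers of a similar spirit for online learning.

## 4 Advantages Hidden by the Behavior Policy

An error in the behavior model changes the weight that IS gives to each context. The next example shows that this can erase the advantage of the best policy, while leaving evidence that neither class can recognize alone.

**Example 1.** Let $H=1$ and $\mathcal A=\{0,1\}$, with $x$ uniform on a finite set. Fix $C\ge4$, $p=2/C$ and $\beta,\theta\in(0,1/2]$. For $\pm1$-valued functions $f$ and $g$, let $\pi_f$ take action 1 exactly when $f(x)=1$, and let $\mu_g(1|x)=p(1+\beta g(x))$. Every policy is $C$-covered by every $\mu_g$.

The instance indexed by $(f^*,g^*)$ has behavior policy $\mu_{g^*}$. Action 0 returns $1/2$. Action 1 returns $(1+y)/2$, where $y\in\{\pm1\}$ has conditional mean $-\theta f^*(x)g^*(x)/(1+\beta g^*(x))$. Hence
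$$v^{\pi_f}=\frac12+\frac{\theta}{4(1-\beta^2)}\,\mathbb E_x\big[(1+f)\,f^*(\beta-g^*)\big]. \tag{2}$$

Let $P_0$ be the law under which $x$, $a\sim\mathrm{Bernoulli}(p)$ and a uniform sign $y$ are independent. The sign is unobserved when $a=0$. Relative to $P_0$, one logged observation has density
$$1+\beta g^*(x)\,c(a)-\theta f^*(x)g^*(x)\,a\,y,\qquad c(1)=1,\quad c(0)=-\tfrac{p}{1-p}. \tag{3}$$

Suppose that both classes consist of random sign functions on a large set. By (2), $\pi_{f^*}$ beats every other candidate by order $\beta\theta$. If $\beta$ is a small multiple of $\sqrt{C\log B/n}$, the logged actions do not identify $g^*$. With the natural estimate $\hat\mu(1|x)=p$, every candidate has expected IS value close to $1/2$.

The rewards do carry a strong signal, but only about the product $f^*g^*$. Given $f^*$, a reward-aware modeler can find $g^*$. Given $g^*$, the optimizer can find $f^*$. Theorem 1 shows that they cannot find the pair without a long exchange.

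## 5 Policy Optimization with Paired Clones

For each candidate $\pi$ we train two clones, $\nu^+$ and $\nu^-$, and assign each trajectory a score $\varphi$. The first clone gives less weight to high-scoring trajectories, and the second gives them more.

Weighted likelihood controls the mean score on one side, with no square root. We build a score whose mean equals a truncated value $v^\circ$ under $\nu^-$, and is nearly at least $v^\circ$ under $\nu^+$. Up to second-order terms, averaged over the rounds,
$$v^\circ\le\mathbb E^{\nu^+}\varphi\le\mathbb E^{\mu}\varphi\le\mathbb E^{\nu^-}\varphi=v^\circ .$$

**Parameters.** Given $C\ge1$, a confidence parameter $L\ge1$ and the regret bound $R$, set
$$M=4C,\qquad \zeta=\frac{M(R+L)}n,\qquad K=\Lambda M,\qquad s=\Lambda\zeta .$$
Here $\Lambda=1$ for deterministic $\pi$, and $\Lambda=3+2\log(2/\min\{\zeta,1\})$ otherwise. Define
$$\Phi(z,v)=s\cosh\!\big(z/(2M)\big)\,(1+v-v^2).$$

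**Eligible actions.** Start from $W_0=W_0^+=1$ and $Q_0=Z_0=0$. At step $h$, form the weights
$$W_h(a)=W_{h-1}\frac{\pi(a|o_h)}{\nu^-(a|o_h)},\qquad W^+_h(a)=W^+_{h-1}\frac{\pi(a|o_h)}{\nu^+(a|o_h)} .$$
Action $a$ is *eligible* if $W_{h-1}>0$, $\pi(a|o_h)>0$ and both weights are at most $M$. For stochastic $\pi$ we also require $|Z_{h-1}|\le K-2M$. For an ineligible action we set $W_h(a)=W_h^+(a)=Q_h(a)=0$. When the argument is omitted, it is the logged action.

**The score.** Let
$$V_h=\sum_a\pi(a|o_h)Q_h(a),\qquad Z_h=Z_{h-1}+W_{h-1}(V_h-Q_{h-1}), \tag{4}$$
with $V_{H+1}=r\,\mathbf 1\{W_H>0\}$ at the last step. The score is $\varphi=Z_{H+1}$.

For eligible $a$, define
$$G(q)=\frac{W_h(a)}{W_h^+(a)}-1-W_h(a)\,\partial_z\Phi(Z_h,q)-\partial_v\Phi(Z_h,q).$$
On $[0,1]$ we have $G'\ge\frac32s>0$. We take $Q_h(a)$ to be the root of $G$ in $[0,1]$. If there is no root, we take $0$ when $G>0$ and $1$ when $G<0$. In all cases,
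$$G(Q_h(a))\,\big(y-Q_h(a)\big)\ge0\quad\text{for every }y\in[0,1]. \tag{5}$$

The value $Q_h(a)$ depends continuously on $Z_h$, which is affine in $V_h$. So the first equation in (4) asks for a fixed point of a continuous map of $[0,1]$ into itself. We take the smallest one. Nothing here estimates a value function.

> **Algorithm 1: Paired clones.**
>
> For each $\pi\in\Pi$, start two cloners. For $i=1,\dots,n$:
> 1. Obtain their predictions $\nu_i^+$ and $\nu_i^-$, which define a score $\varphi_i$.
> 2. Give $\tau_i$ to the $+$ cloner with weight $\frac12-\frac{\varphi_i(\tau_i)}{4K}$, and to the $-$ cloner with weight $\frac12+\frac{\varphi_i(\tau_i)}{4K}$.
>
> Let $\hat v(\pi)$ be $\frac1n\sum_i\varphi_i(\tau_i)$, clipped to $[0,1]$. Output $\hat\pi\in\arg\max_{\pi\in\Pi}\hat v(\pi)$.

## 6 Analysis

Assumptions 1 and 2 hold throughout, and the proofs are in Appendix A. We begin with the limit on modular learners.

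**Theorem 1 (Modular barrier).** *There are absolute constants $c_0>0$ and $N_0$ such that the following holds. Let $C\ge4$, $N\ge N_0$, $B\ge N^4$ and $n\ge1$. For every modular learner with at most $c_0N$ bits, there is an instance with $H=1$, two actions, $N$ deterministic $C$-covered policies and at most $B$ behavior policies on which, with probability at least $1/4$, the regret is at least*
$$\frac1{10}\min\Big\{\frac12,\ \sqrt{\frac{C\log B}{16\,n}}\Big\}.$$

Cloning separately for each candidate removes the square root.

**Theorem 2 (Paired clones).** *Suppose $\mathcal B$ has a cloner with regret $R$, and let*
$$\varepsilon=40\sqrt{\frac{CL}n}+96\,\Lambda\,\frac{C(R+L)}n .$$
*For every environment and every fixed policy $\pi$, with probability at least $1-4e^{-L}$,*
$$v^\pi-u_C(\pi)-\varepsilon\ \le\ \hat v(\pi)\ \le\ v^\pi+\varepsilon .$$
*For finite $\Pi$ and $L=\log(4|\Pi|/\delta)$, with probability at least $1-\delta$, every $\pi\in\Pi$ satisfies*
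$$v^\pi-v^{\hat\pi}\le u_C(\pi)+O\Big(\sqrt{CL/n}+\Lambda\,CR/n\Big).$$
*Here $\Lambda=1$ if all candidates are deterministic, and $\Lambda\le3+2\log(2n)$ in general.*

The bound $\hat v(\pi)\le v^\pi+\varepsilon$ needs no coverage. So no candidate can inflate its estimate by more than $\varepsilon$, whether by avoiding contexts or by exploiting the behavior model. The horizon enters only through $C$ and $R$.

Standard online learners supply the cloner. For a class of policies, let $\mathcal N(\gamma)$ be its covering number, with centers in the class, in the metric $\sup_\tau|\log m(\tau)/m'(\tau)|$.

**Proposition 1.** *The following regrets are attainable.*

1. *If $\mathcal B$ is finite, then $R=\log|\mathcal B|$.*
2. *If $\mathcal B$ consists of policies $m(a|o)\propto\exp\langle\vartheta,\psi(o,a)\rangle$ with $\|\vartheta\|_2\le\Theta$ and $\|\psi\|_2\le1$, then gradient descent gives $R=2\Theta H\sqrt n$ in any dimension.*
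3. *If all action probabilities are positive and $\log\mathcal N_{\mathcal B}(\gamma)=O(\gamma^{-\alpha})$, then $R=O(n^{\alpha/(2+\alpha)})$ for $0<\alpha<2$, and $R=O(n^{1-1/\alpha})$ for $\alpha>2$.*

For fixed $C$ and $\alpha<2$, the cost of not knowing $\mu$ is therefore $o(n^{-1/2})$. Infinite policy classes can be handled under overlap.

**Corollary 1.** *Suppose $\mathcal B$ has a cloner with regret $R$ and every $\pi\in\Pi$ is $C$-covered. Fix $J\ge0$, and let $L_k=\log(2^{k+3}\mathcal N_\Pi(2^{-k})/\delta)$. Some learner has, with probability at least $1-\delta$, regret*
$$O\Big(2^{-J}+\sum_{k=0}^J2^{-k}\sqrt{CL_k/n}+CR\log(2n)/n\Big).$$

This is the usual chaining bound for a known behavior policy, plus one term.

We now state the exact rates. Fix $H$ and $|\mathcal A|\ge2$, and let the context space be countably infinite. Consider all instances with at most $N$ deterministic candidates and at most $B$ behavior policies. Let $\mathfrak r_b$ be the least regret that a $b$-bit modular learner can guarantee with probability $0.9$ on all of them.

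**Theorem 3 (Minimax rates).** *Let $C\ge4$, $N\ge2$ and $B\ge1$. The following hold up to absolute constants.*

1. *If $n\lceil\log_2(4Cn+1)\rceil\le b\le c_0N$, then*
$$\mathfrak r_b\asymp\min\Big\{1,\ \sqrt{C\log N/n}+\sqrt{C\log B/n}\Big\},$$
*and truncated IS with the maximum likelihood behavior policy attains this rate.*
2. *If $b\ge NnH\lceil\log_2|\mathcal A|\rceil+\lceil\log_2N\rceil$, or if the learner is unrestricted, then*
$$\mathfrak r_b\asymp\min\Big\{1,\ \sqrt{C\log N/n}+C\log B/n\Big\},$$
*and Algorithm 1 attains this rate.*

The case $B=1$ is that of a known behavior policy. For nonparametric behavior classes, the gap between the two regimes is a power of $n$.

**Corollary 2.** *Fix $\alpha\in(0,2)$ and $C=4$. Consider $N=\lceil e^{\log^2n}\rceil$ deterministic candidates, and behavior classes with positive probabilities and $\log\mathcal N_{\mathcal B}(\gamma)\le\gamma^{-\alpha}$ for $\gamma\le1$. With probability $0.9$, Algorithm 1 has regret $O(\log n/\sqrt n)$. Every modular learner with polynomially many bits has, on some such instance, regret $\Omega(n^{-1/(2+\alpha)})$ with probability at least $1/4$.*

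## 7 Discussion & Conclusion

Can a better way of learning the behavior policy improve offline policy search? In the worst case, a separate behavior module cannot improve on the rate of maximum likelihood, unless it is told a number of bits proportional to the number of candidates. A behavior model fitted to one candidate and its rewards improves on that rate quadratically. This suggests using paired clones at the selection stage, where a few checkpoints are compared on held-out data.

The results have limits:

- The hard classes in Theorem 1 are random. The theorem does not exclude efficient methods that exploit the joint structure of a particular pair of classes.
- The lower bounds concern learners that output a member of $\Pi$.
- A factor of about $nH\log|\mathcal A|$ separates the two bit budgets in Theorem 3.
- We do not know whether the logarithm for stochastic targets is necessary.
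- We assume a correct behavior class, and we report no experiments.

## Appendix A: Proofs of Section 6

### A.1 Proof of Theorem 1

We use the following result of Kalyanasundaram and Schnitger (1992) and Razborov (1992). Two parties hold sets $X,Y\subseteq[N]$ with $|X\cap Y|\le1$. Any public-coin protocol that decides whether the sets intersect, with error at most $1/3$, uses $\Omega(N)$ bits.

**A planted instance.** Use Example 1 on $S$ contexts, with $\theta=1/2$ and
$$\beta=\min\big\{1/2,\ \sqrt{\log B/(8np)}\big\}.$$
Draw independent uniform sign functions $f_1,\dots,f_N,g_1,\dots,g_B$ and uniform indices $J,U$. The two classes are $(\pi_{f_j})_j$ and $(\mu_{g_u})_u$, and $(f^*,g^*)=(f_J,g_U)$.

As $S\to\infty$, (2) shows that $v^{\pi_{f_J}}\to\frac12+\frac{\beta}{8(1-\beta^2)}$ and that every other value tends to $1/2$, in probability. Choose $S$ so large that each of the following has probability at least $0.99$:

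- policy $J$ beats all others by at least $\beta/10$;
- the $n$ logged contexts are distinct.

Suppose a $b$-bit learner has regret below $\beta/10$ with probability at least $3/4$ on every instance. Then, conditional on distinct contexts, it outputs $J$ with probability at least $0.73$. We work under this conditioning from now on.

**The posterior.** Each factor (3) averages to one over the two signs at its context. The log $\mathcal D$ therefore has law $P_0^n$, conditioned on distinct contexts. Given $\mathcal D$, the planted pair has the following density relative to the uniform law:
$$\Psi_{\mathcal D}(f,g)=\prod_{i=1}^n\big(1+\beta g(x_i)c(a_i)-\theta f(x_i)g(x_i)a_iy_i\big).$$
The indices and all other list entries remain uniform and independent.

Under $\Psi_{\mathcal D}$, the marginal of $f$ is uniform. The marginal of $g$ has density $\ell(g)=\prod_i(1+\beta g(x_i)c(a_i))$. For uniform $g$,
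$$\mathbb E_{\mathcal D}\mathbb E_g\,\ell(g)^2=\Big(1+\frac{\beta^2p}{1-p}\Big)^n\le e^{2np\beta^2}\le B^{1/4}. \tag{6}$$

**The reduction.** The optimizer holds $X$ and the modeler holds $Y$. Using public coins, they relabel $[N]$ uniformly at random, draw $\mathcal D$ from its marginal law, and draw $N$ independent pairs $(f'_j,g'_j)$ from $\Psi_{\mathcal D}$.

The optimizer sets $f_j=f'_j$ for $j\in X$, and draws a fresh uniform $f_j$ otherwise. The modeler takes $g_j'$ for each $j\in Y$, pads the list to length $B$ with fresh uniform functions, and shuffles it. They then run the learner on these lists and $\mathcal D$, with fresh coins.

Suppose $X\cap Y=\{j^*\}$. Given $\mathcal D$, the pair with index $j^*$ has the planted law. No other pair is used by both parties. So the remaining policies are independent and uniform. The only discrepancy from the planted instance is that at most $N-1$ other entries of the modeler's list have density $\ell$.

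Replace those entries by uniform ones, one at a time. At each replacement, group the entry with $m-1$ uniform entries, where $m=B-N$. After shuffling, the group has density $m^{-1}\sum_{k=1}^m\ell(g_k)$. Its total variation distance from the uniform law is at most $\frac12\sqrt{\mathbb E_g\ell^2/m}$. By (6), Jensen's inequality and $B\ge N^4$, the total distance is at most
$$\frac N2\sqrt{\frac{B^{1/4}}{B-N}}\le N^{-1/2}.$$

For $N\ge10^4$, the learner thus outputs $j^*$ with probability at least $0.72$. The optimizer announces its output, and the parties declare an intersection only if both sets contain it. This never errs on disjoint sets. Hence $b+\lceil\log_2N\rceil+2=\Omega(N)$, which proves the theorem for suitable $c_0$ and $N_0$. ∎

### A.2 Proof of Theorem 2

Fix $\pi$ and $\nu^\pm$. Define
$$I_h=\mathbf 1\{W_h>0\},\qquad v^\circ=\mathbb E^\pi[I_Hr],\qquad \Gamma=\sum_{h=1}^H\mathbb E^\pi(Q_h-V_h)^2 .$$
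For stochastic $\pi$, let $\kappa$ be the $P^\pi$-probability that $|Z_k|>K-2M$ for some $k\le H-1$. For deterministic $\pi$, let $\kappa=0$.

**Lemma 1.** *In every environment:*

- *(a) $|\varphi|\le K$.*
- *(b) $\mathbb E^{\nu^-}\varphi=v^\circ$ and $\mathbb E^{\nu^+}\varphi\ge v^\circ+\kappa+s\Gamma-\frac32s$.*
- *(c) $\mathbb E^{\nu^-}\varphi^2\le10M+4M\Gamma$.*
- *(d) $0\le v^\pi-v^\circ\le u_C(\pi)+\kappa+M\big(D(\nu^+,\mu)+D(\nu^-,\mu)\big)$.*

*Proof.* Put $\xi_h=V_{h+1}-Q_h$, which vanishes when $I_h=0$. By (4),
$$\varphi=\sum_{h=0}^HW_h\xi_h=W_Hr-\sum_{h=1}^H(W_hQ_h-W_{h-1}V_h). \tag{7}$$

(a) Let $\pi$ be stochastic. Each increment of $Z$ has size at most $M$. If $|Z_k|$ first exceeds $K-2M$ at some $k\le H-1$, then $W_{k+1}=0$ and $\varphi=Z_{k+1}$. In that case $K-3M\le|\varphi|\le K$. Otherwise $|Z_{H-1}|\le K-2M$, and again $|\varphi|\le K$.

If $\pi$ is deterministic, then $W_hQ_h=W_hV_h$, so $\varphi=W_Hr-\sum_h(W_h-W_{h-1})V_h$. The sequence $W_h$ is nondecreasing and at most $M$ until it possibly drops to zero. The increases contribute a total in $[-M,0]$. The drop, or else the term $W_Hr$, contributes a value in $[0,M]$. So $|\varphi|\le M=K$.

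(b) Let $F$ be a function of $o_{h+1}$, or of $\tau$ when $h=H$. The definition of the weights gives
$$\mathbb E^{\nu^-}[W_hF]=\mathbb E^{\nu^+}[W_h^+F]=\mathbb E^\pi[I_hF]. \tag{8}$$
Since $\mathbb E^\pi Q_h=\mathbb E^\pi V_h$ for $1\le h\le H$, the sum $\sum_{h=0}^H\mathbb E^\pi\xi_h$ telescopes to $v^\circ$. Therefore $\mathbb E^{\nu^-}\varphi=v^\circ$, and
$$\mathbb E^{\nu^+}\varphi-v^\circ=\sum_{h=1}^H\mathbb E^\pi\big[I_h\,(W_h/W_h^+-1)\,\xi_h\big]. \tag{9}$$

For $0\le W\le M$, consider $t\mapsto\Phi(z+Wt,q+t)$ on the interval where $q+t\in[0,1]$. Its second derivative is at most $s\cosh(\cdot)\,(\frac5{16}+1-2)<0$, so it is concave. Together with (5) for $y=V_{h+1}$, this gives
$$\Phi(Z_{h+1},V_{h+1})-\Phi(Z_h,Q_h)\le I_h\,(W_h/W_h^+-1)\,\xi_h .$$
Both sides are zero when $I_h=0$.

Next, $Z_h$ is determined by $o_h$, and $\Phi$ is quadratic in its second argument. Hence
$$\mathbb E^\pi\Phi(Z_h,Q_h)\le\mathbb E^\pi\Phi(Z_h,V_h)-s\,\mathbb E^\pi(Q_h-V_h)^2 .$$
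Summing over $h$ shows that (9) is at least
$$\mathbb E^\pi\Phi(\varphi,V_{H+1})-\mathbb E^\pi\Phi(Z_1,V_1)+s\Gamma .$$
Since $Z_1=V_1\in[0,1]$, we have $\Phi(Z_1,V_1)\le\frac32s$. Also $\Phi$ is nonnegative. On the event defining $\kappa$, part (a) gives $|\varphi|\ge2M\log(2/\min\{\zeta,1\})$, so $\Phi(\varphi,V_{H+1})\ge s/\min\{\zeta,1\}\ge1$. This proves (b).

(c) All expectations in this part are under $\nu^-$. The terms
$$W_hQ_h-W_{h-1}V_h=W_h(Q_h-V_h)+(W_h-W_{h-1})V_h$$
are martingale differences. By (8), $\sum_h\mathbb E\,W_h^2(Q_h-V_h)^2\le M\Gamma$. The sequence $W_h$ is a supermartingale in $[0,M]$, so
$$\sum_h\mathbb E(W_h-W_{h-1})^2=\mathbb EW_H^2-1+2\sum_h\mathbb E\big[W_{h-1}(W_{h-1}-W_h)\big]\le M\,\mathbb EW_H+2M(1-\mathbb EW_H)\le2M .$$
Now (7) gives $\mathbb E\varphi^2\le2M+2(2M\Gamma+4M)$.

(d) We have $0\le v^\pi-v^\circ\le P^\pi(I_H=0)$. Under $\pi$, the first ineligible action is caused either by the cap on $Z$, or by $\pi(\tau_h)>M\nu(\tau_h)$ for one of $\nu=\nu^\pm$.

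Fix such a $\nu$. Let $T$ be the first step at which this inequality holds, and let $E=\{T\le H,\ \pi(\tau_T)\le C\mu(\tau_T)\}$. Then $P^\pi(E)\le CP^\mu(E)$ and $P^\nu(E)\le P^\pi(E)/M\le P^\mu(E)/4$. Thus
$$D(\nu,\mu)\ge\big(\sqrt{P^\mu(E)}-\sqrt{P^\nu(E)}\big)^2\ge P^\mu(E)/4,$$
and so $P^\pi(E)\le M D(\nu,\mu)$. The remaining trajectories with $T\le H$, for either $\nu$, lie in the event defining $u_C(\pi)$. ∎

**Lemma 2.** *Let $t_i$ be functions of a trajectory, determined by the earlier rounds, with $|t_i|\le1/4$. Run a cloner with regret $R$ on the weights $w_i=\frac12-t_i(\tau_i)$. With probability at least $1-e^{-L}$,*
$$\sum_{i=1}^n\Big(\mathbb E^{\nu_i}t_i-\mathbb E^\mu t_i+\tfrac14D(\nu_i,\mu)\Big)\le R+L .$$

*Proof.* For $a,b\ge0$ and $w\in[1/4,3/4]$,
$$a^{1-w}b^w\le(1-w)a+wb-\tfrac14(\sqrt a-\sqrt b)^2 .$$
This refinement of Young's inequality follows from Kittaneh and Manasrah (2010). To check it for $w\le1/2$, note that
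$$(1-w)a+wb-w(\sqrt a-\sqrt b)^2=(1-2w)a+2w\sqrt{ab}\ge a^{1-w}b^w .$$
The other case is symmetric.

Let $e_i$ be the $i$th summand in the lemma. Apply the inequality with $a=\mu(\tau)$, $b=\nu_i(\tau)$ and $w=\frac12-t_i(\tau)$, and integrate. Conditional on the past, this gives
$$\mathbb E\big[(\nu_i(\tau_i)/\mu(\tau_i))^{w_i}\big]\le1-e_i\le e^{-e_i}.$$
So $\prod_ie^{e_i}(\nu_i(\tau_i)/\mu(\tau_i))^{w_i}$ has expectation at most one. By (1), it is at least $\exp(\sum_ie_i-R)$. Markov's inequality completes the proof. ∎

**Completing the proof.** A bar denotes an average over the rounds. Put $m_i=\mathbb E^\mu\varphi_i$ and $D_i^\pm=D(\nu_i^\pm,\mu)$, and recall that $s=K(R+L)/n$.

Apply Lemma 2 to the two cloners with $t_i=\pm\varphi_i/(4K)$, and use Lemma 1(b). With probability at least $1-2e^{-L}$,
$$\bar v^\circ+\bar\kappa+s\bar\Gamma-\tfrac32s-\bar m+K\bar D^+\le4s,\qquad \bar m-\bar v^\circ+K\bar D^-\le4s. \tag{10}$$
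Adding the two inequalities gives
$$\bar\kappa+s\bar\Gamma+K(\bar D^++\bar D^-)\le9.5\,s. \tag{11}$$
Since $K\ge M$, Lemma 1(d), (10) and (11) imply
$$v^\pi-u_C(\pi)-15s\le\bar m\le v^\pi+4s. \tag{12}$$

It remains to bound the sampling error. Pointwise, $\mu\le2\nu+2(\sqrt\mu-\sqrt\nu)^2$. So $\mathbb E^\mu\varphi_i^2\le2\,\mathbb E^{\nu_i^-}\varphi_i^2+2K^2D_i^-$. By Lemma 1(c) and (11), the average of these second moments is at most
$$\sigma^2:=96M+19Ks .$$

Set $\eta=\sqrt{L/(n\sigma^2)}$, which is deterministic and at most $1/K$. Since $e^z\le1+z+z^2$ for $|z|\le1$, both processes
$$\exp\sum_i\big(\pm\eta(\varphi_i(\tau_i)-m_i)-\eta^2\,\mathbb E^\mu\varphi_i^2\big)$$
are supermartingales. Outside a further event of probability $2e^{-L}$,
$$\Big|\frac1n\sum_i\varphi_i(\tau_i)-\bar m\Big|\le2\sigma\sqrt{L/n}\le40\sqrt{CL/n}+9s .$$
The last step uses $KL/n\le s$. Combined with (12), this proves the first claim, because $24s=96\Lambda C(R+L)/n$. Clipping preserves both inequalities.

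A union bound over $\Pi$ now gives $v^\pi-v^{\hat\pi}\le u_C(\pi)+2\varepsilon$, with the largest $\Lambda$ used. If $ML/n\le1$, then $\Lambda ML/n=O(\sqrt{ML/n})$, because $\Lambda\le3+2\log(2n/(ML))$. If $ML/n>1$, the claimed bound is trivial. ∎

### A.3 Proofs of Proposition 1 and Corollary 1

**Proposition 1.** For part 1, predict the mixture $\nu_i=\sum_mq_i(m)\,m$ with $q_i(m)\propto\prod_{j<i}m(\tau_j)^{w_j}$. Jensen's inequality gives $\sum_mq_i(m)m(\tau_i)^{w_i}\le\nu_i(\tau_i)^{w_i}$. Multiplying over $i$ proves (1) with $R=\log|\mathcal B|$.

For part 2, the weighted log loss is convex in $\vartheta$, with gradient norm at most $2H$. Projected gradient descent from the origin has regret at most $2\Theta H\sqrt n$ (Zinkevich, 2003).

For part 3, we use a chaining argument in the style of Cesa-Bianchi and Lugosi (2001). Take covers at scales $\gamma_k=2^{-k}\gamma_0$, for $k=0,\dots,J$. Attach each point at level $k+1$ to a level-$k$ point within distance $\gamma_k$, and discard nodes with no descendant at level $J$. A leaf predicts itself. Every other node mixes the predictions of its children by exponential weights. The level-0 nodes are combined as in part 1.

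All predictions below a level-$k$ node lie within $2\gamma_k$ of it. So the losses of its children lie in an interval of length at most $3\gamma_k$. The loss is convex in the mixture. For losses in intervals of length $\Delta$, exponential weights over $k'$ experts has regret at most $\Delta\sqrt{(n/2)\log k'}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Therefore
$$R\le\log\mathcal N(\gamma_0)+3\sqrt n\sum_{k<J}\gamma_k\sqrt{\log\mathcal N(\gamma_{k+1})}+n\gamma_J .$$
For $\alpha<2$, take $\gamma_0=n^{-1/(2+\alpha)}$ and $\gamma_J\le1/n$. For $\alpha>2$, take $\gamma_0=1$ and $\gamma_J\asymp n^{-1/\alpha}$. ∎

**Corollary 1.** Build a tree of covers of $\Pi$ in the same way, with $\gamma_k=2^{-k}$. Estimate the level-0 values by Theorem 2, with $L=L_0$.

If $\pi'$ is at level $k\ge1$ and has parent $\pi$, then $|\pi'(\tau)/\pi(\tau)-1|\le4\gamma_k$. Define
$$\tilde r=\frac12+\frac{r}{8\gamma_k}\Big(\frac{\pi'(\tau)}{\pi(\tau)}-1\Big)\in[0,1],$$
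with $\tilde r=1/2$ where $\pi(\tau)=0$. Then $v^{\pi'}-v^\pi=8\gamma_k(\mathbb E^\pi\tilde r-\frac12)$. Estimate this by Theorem 2, applied to the return $\tilde r$ with $L=L_k$. The error is
$$O\big(\gamma_k\sqrt{CL_k/n}+\gamma_kCR\log(2n)/n\big).$$

All these estimates hold together with probability at least $1-\delta$. Sum them along each branch and output the best leaf. Every member of $\Pi$ has value within $2\gamma_J$ of some leaf. ∎

### A.4 Proofs of Theorem 3 and Corollary 2

**Upper bound in part 2.** The optimizer sends the action of every candidate at every logged history. The modeler can then run Algorithm 1 and return the best index. Apply Theorem 2 and Proposition 1(1).

**Upper bound in part 1.** We may assume $n\ge2$. The modeler computes the maximum likelihood policy $\nu$ on the first $n_1=\lfloor n/2\rfloor$ trajectories. By Markov's inequality, a fixed $m$ has likelihood at least that of $\mu$ with probability at most $e^{-n_1D(m,\mu)/2}$. So $D:=D(\nu,\mu)\le2\log(20B)/n_1$ with probability at least $0.95$.

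For each remaining trajectory, the modeler sends a weight $\omega(\tau)$. It equals $1/\nu(\tau)$ rounded down to a multiple of $1/n$ when $\nu(\tau)\ge1/M$, and it is zero otherwise. The optimizer maximizes the empirical mean of $\varphi_\pi=\pi(\tau)\omega(\tau)r\in[0,M]$.

The argument of Lemma 1(d) gives
$$v^\pi-u_C(\pi)-MD-1/n\le\mathbb E^\nu\varphi_\pi\le v^\pi .$$
Also $\mathbb E^\nu\varphi_\pi^2\le M$, and hence $\mathbb E^\mu\varphi_\pi^2\le2M+2M^2D$. By Cauchy–Schwarz,
$$|\mathbb E^\mu\varphi_\pi-\mathbb E^\nu\varphi_\pi|\le\sqrt{D(6M+4M^2D)} .$$
Bernstein's inequality and a union bound over $\Pi$ now give regret $O(\sqrt{C\log(NB)/n})$ with probability $0.9$, whenever this quantity is at most one.

**Lower bounds.** It suffices to prove each term separately with $H=1$. Longer horizons follow by adding steps at which all policies take the same action.

*The term $\sqrt{C\log N/n}$.* This is Assouad's argument. Take $S=\lfloor\log_2N\rfloor$ equally likely contexts, all $2^S$ deterministic binary policies, and the known behavior policy $\mu(1|x)=p=2/C$. Action 0 returns $1/2$. Action 1 has a Bernoulli return with mean $\frac12\pm\eta$, where the sign is uniform and independent across contexts, and $\eta=\min\{1/4,\sqrt{S/(32np)}\}$.

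Flipping one sign changes the law of the log by Kullback–Leibler divergence at most $16np\eta^2/S\le1/2$. By Pinsker's inequality, each action is chosen wrongly with probability at least $1/4$. The regret lies in $[0,\eta]$ and has mean at least $\eta/4$. It is therefore at least $\eta/8$ with probability at least $1/7$.

*The term $C\log B/n$.* Assume $B\ge2$ and let $d=\lfloor\log_2B\rfloor$. Use Example 1 on $\mathbb F_2^d$, with the two constant policies and
$$\theta=\beta=\min\big\{1/2,\ \sqrt{d/(18np)}\big\}.$$
The behavior class is indexed by the $2^d-1$ nonconstant parity functions, and $g^*$ is uniform among them. Let $f^*$ be the constant $\sigma\in\{\pm1\}$. By (2), $\sigma$ determines the better policy, and the gap is at least $\beta^2/2$.

The density (3) is $1+g^*(x)k(a,y)$, where $\mathbb E_0k=0$ and $\mathbb E_0k^2\le3p\beta^2\le d/(6n)$. Distinct parities are orthogonal. So, for either $\sigma$, the $\chi^2$ divergence of the law of the log from $P_0^n$ is
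$$\frac{(1+\mathbb E_0k^2)^n-1}{2^d-1}\le\frac{e^{d/6}-1}{2^d-1}\le\frac1{6\log2}<\frac14 .$$
The two laws are therefore within total variation distance $1/2$ of each other. Any learner picks the worse policy with probability at least $1/4$ on some instance. Its regret is then at least $\min\{1/8,\ Cd/(72n)\}$.

*The term $\sqrt{C\log B/n}$ in part 1.* Decrease $c_0$ so that $1\le c_0N$ implies $N\ge N_0$. If $B\ge N^4$, apply Theorem 1. Otherwise this term is at most twice the first one. ∎

**Corollary 2.** The upper bound follows from Theorem 2 and Proposition 1(3).

For the lower bound, apply Theorem 1 with $B=\lfloor\exp(n^{\alpha/(2+\alpha)}/4)\rfloor$. For large $n$, we have $B\ge N^4$, and $c_0N$ exceeds any fixed polynomial in $n$. The construction has $\beta\asymp n^{-1/(2+\alpha)}$ and $4\beta\le n^{-1/(2+\alpha)}$.

Its behavior class has diameter at most $4\beta$. So $\mathcal N_{\mathcal B}(\gamma)=1$ for $\gamma\ge4\beta$, and $\log\mathcal N_{\mathcal B}(\gamma)\le\log B\le\gamma^{-\alpha}$ for $\gamma<4\beta$. The class therefore satisfies the entropy condition, and the regret is at least $\beta/10$ with probability at least $1/4$. ∎
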